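# Limits of replicable and private classification with rare and weak features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When useful features are rare and weak, it is known exactly when an accurate classifier can be trained. We determine when an independent study can arrive at the *same* accurate classifier. The answer is a new phase boundary inside the region of possibility. Below it, every procedure either fails to replicate or does no better than guessing. We also find the exponent of the number of bits on which two studies must disagree, and the phase diagram for differentially private classification. A single functional governs disagreement, memorization and privacy for every distribution of weak effects.

phase diagram | region of impossibility | replicability | differential privacy | threshold feature selection

Prompted by failures of replication in high-throughput studies, Jin (1) and, independently, Ingster, Pouet and Tsybakov (2) found a region of parameter space where no trained classifier works on fresh data. Outside that region, accurate classifiers can be trained (2, 3).

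Accuracy does not settle the question of replication. A second laboratory may repeat a study and obtain a different rule, and gene signatures for the same disease often share few genes (4). A rule that depends so strongly on its training subjects may also expose them, a familiar concern in genomics (5). One might hope to cure both problems by bagging, rounding, adding noise, or changing the form of the classifier.

We show that over a large part of the region of possibility no cure exists, and we locate that part exactly. The lower bounds allow arbitrary nonlinear classifiers, unlimited computation, and random numbers shared between laboratories.

## Replication When Features Are Rare and Weak

Given $\mu\in\mathbb R^p$, the training set $\mathcal D$ consists of independent vectors $X_i\sim N(Y_i\mu,I_p)$, $1\le i\le n\le p$, with known labels $Y_i=\pm1$. The scores
$$Z=n^{-1/2}\sum_iY_iX_i\sim N(u,I_p),\qquad u=\sqrt n\,\mu,$$
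are sufficient. The strengths $u_1,\dots,u_p$ are iid from a distribution $G$. A fresh case has a uniform label $Y$ and features $X\sim N(Y\mu,I_p)$. Let $e_0$ be the least error of a rule that knows $G$ but has no training data. Limits are taken as $p\to\infty$. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

**The Asymptotic Rare/Weak Model (ARW).** As in ref. 1, let
$$G=(1-\epsilon)\delta_0+\epsilon\delta_\tau,\qquad \epsilon=p^{-\beta},\qquad \tau=\sqrt{2r\log p},$$
where we allow any $r>0$. There are three regimes:

- (N), no growth: $n$ is fixed.
- (S), slow growth: $n\to\infty$ and $n=p^{o(1)}$.
- (R), regular growth: $n=p^{\theta+o(1)}$ with $0<\theta<1$.

Put $\theta=0$ in (N) and (S). In the ARW we always assume $(1-\theta)/2<\beta<1-\theta$. For smaller $\beta$, the sum of all features classifies without training. For larger $\beta$, $\|\mu\|\to0$ in probability.

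Let $\rho(\beta)=\beta-1/2$ on $(1/2,3/4]$ and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ on $(3/4,1)$. The boundary for accurate classification (1, 2) is $r=\frac n{n+1}\rho(\beta)$ in (N). In (S) and (R) it is
$$r=\rho_0(\beta)=(1-\theta)\rho\big(\beta/(1-\theta)\big).$$

**The Region of Replication.** A *procedure* receives $\mathcal D$ and an independent public seed $U$. It may randomize further, and it issues a report $W$ in a standard Borel space. The pair $(W,U)$ determines a classifier $T$, whose error is $\mathrm{Err}=P\{T(X)\ne Y\mid W,U,\mu\}$.

A second study draws an independent training set from the same $\mu$, receives the same seed, and reports $W'$. Following ref. 6, the study *replicates* if $W=W'$. The laboratories may choose what to report, so they can discard any detail that prediction does not need. Define
$$\rho_{\rm rep}(\beta)=\begin{cases}\min\{\beta,\ n\rho(\beta)\}&\text{in (N)},\\ \beta&\text{in (S)},\\ \big(\sqrt\theta+\sqrt{\beta+\theta}\big)^2&\text{in (R)}.\end{cases}$$

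**Theorem 1.** *Consider the ARW in any of the three regimes. If $r>\rho_{\rm rep}(\beta)$, some procedure has $P(W=W')\to1$ and $\mathrm{Err}\to0$ in probability. If $r<\rho_{\rm rep}(\beta)$, then, whatever procedures the two studies use,*
$$P\{W=W',\ \mathrm{Err}\le1/2-\gamma\}\to0\quad\text{for every }\gamma>0.$$

The proof is given later. In regime (R) it rests on a general law, to which we turn first.

**Arbitrary Effect Sizes.** Let $G=G_p$ be any distribution on $[-\bar\tau,\bar\tau]$, and put $L=\bar\tau+3\sqrt{\log p}$. The effects may be sparse or dense, and of either sign. We consider three ways of limiting a report's dependence on its sample, each with a budget $K\ge1$.

- **(a) Agreement.** $W$ and $W'$ differ in fewer than $K$ bits. Here reports are bit strings of a common length at most $p^2$. When $K=1$, any report space is allowed.
- **(b) Memorization.** The mutual information $I(W,U;\mathcal D\mid\mu)$ is at most $K$.
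- **(c) Privacy.** The procedure is $(\alpha,\delta)$-differentially private (7), with $\delta=p^{-2}$ and $K=n\min\{\alpha,\alpha^2\}$. That is, the laws of $(W,U)$ obey $P_{\mathcal D}(A)\le e^\alpha P_{\mathcal D'}(A)+\delta$ whenever $\mathcal D$ and $\mathcal D'$ differ in one $X_i$.

Let $f$, $F$ and $\bar F$ be the density, distribution function and tail of $Z_1$. Define
$$R(t)=\frac{\mathrm{Cov}(u_1,1\{Z_1>t\})^2}{F(t)\bar F(t)},\qquad \mathrm{Sep}(K)=\sup_t\ \min\Big\{p,\frac K{f(t)}\Big\}\frac{R(t)}n.\tag{1}$$
Thresholding a panel of $N$ features at $t$ gives a squared class separation of about $NR(t)/n$. When the study is repeated, about $Nf(t)$ features cross the threshold. So $\mathrm{Sep}(K)$ is what thresholding achieves within the budget. The next theorem shows that it governs every procedure.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $L^C\le n\le p$.*

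*(I) Suppose $\mathrm{Sep}(K)\le L^{-C}$, and fix $\gamma>0$. For any two procedures, the probability that (a) holds and $\mathrm{Err}\le e_0-\gamma$ tends to 0. For any procedure obeying (b) or (c), $P\{\mathrm{Err}\le e_0-\gamma\}\to0$.*

*(II) Suppose $\mathrm{Sep}(K)\ge L^C$. Then a threshold classifier has $\mathrm{Err}\to0$ in probability, obeys (a) with probability tending to 1, and obeys (b) for large $p$. If also $K\ge L^C$, a noisy version obeys (c) for large $p$ and has $\mathrm{Err}\to0$ in probability.*

For weak features, $L^C$ is polylogarithmic in $p$. Below, $x\lesssim y$ means $x\le C_1L^{C_1}y$ for an absolute constant $C_1$. The constant $C$ of Theorem 2 is chosen last.

**Proof of Theorem 2:** Regard the seed as part of $W$, and let $\mathcal E$ be an event determined by $(\mu,\mathcal D,W)$. Call the procedure *$K$-stable on $\mathcal E$* if, for some kernel $Q(dw\mid\mu)$, the law of $(\mu,\mathcal D,W)$ restricted to $\mathcal E$ is at most
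$$e^KP(d\mu,d\mathcal D)\,Q(dw\mid\mu).$$
This property passes to subevents.

**Lemma 1.** *Suppose $\bar\tau\le\sqrt n$, $K\ge1$, $P(\mathcal E)\ge\gamma$, and the procedure is $K$-stable on $\mathcal E$. Then*
$$e_0-E[\mathrm{Err}\mid\mathcal E]\lesssim C_\gamma\big(\mathrm{Sep}(K)+1/n\big)^{1/2}.$$

**Lemma 2.** *Fix $\gamma>0$ and let $p$ be large. In each of cases (a)–(c), the procedure is $C_\gamma L^2K$-stable on an event $\mathcal E$. In case (a), the probability that (a) holds and $\mathcal E$ fails is at most $\gamma$. In cases (b) and (c), $P(\mathcal E)\ge1-\gamma$, and the factor $L^2$ may be dropped.*

If (I) failed then, after decreasing $\gamma$, the probability in question would exceed $2\gamma$ along a subsequence. Intersect the event of Lemma 2 with $\{\mathrm{Err}\le e_0-\gamma\}$. The intersection has probability at least $\gamma$. Since $\mathrm{Sep}(aK)\le a\,\mathrm{Sep}(K)$ for $a\ge1$, this contradicts Lemma 1 when $C$ is large. The two lemmas and part (II) are proved in the last section. ∎

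**How Much Two Studies Must Disagree.** In regime (R) of the ARW, put
$$\rho_1(\beta)=\big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2.$$
This exceeds $\rho_0(\beta)$ when $\beta<3(1-\theta)/4$, and equals it otherwise. For $r>\rho_0(\beta)$, define
$$\kappa=\begin{cases}1-\big(2\sqrt r+\sqrt{1-\theta+2r-2\beta}\big)^2,& r\le\rho_1(\beta),\\ \theta,&\rho_1(\beta)<r\le\beta,\\ \theta-(r-\beta)^2/(4r),& r>\beta.\end{cases}$$

**Theorem 3.** *In regime (R), let $r>\rho_0(\beta)$ and $K=p^{\kappa'+o(1)}\ge1$. If $\kappa'<\kappa$, part (I) of Theorem 2 applies, with $e_0\to1/2$. If $\kappa'>\kappa$, part (II) applies.*

So when $\kappa>0$, the least disagreement and the least memorization compatible with success are both $p^{\kappa+o(1)}$ bits. For $\rho_0<r<\rho_1$ we have $\kappa>\theta$. There, every successful classifier stores polynomially many bits of noise *per training subject*.

**Privacy at a Fixed Level.** A fixed $\alpha$ corresponds to $\kappa'=\theta$, which is critical throughout the middle phase. A finer argument settles this case. Let $e_p(\alpha)$ be the infimum of $E[\mathrm{Err}]$ over $(\alpha,\delta)$-private procedures.

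**Theorem 4.** *In regime (R), fix $\alpha\in(0,\infty)$.*

1. *If $r<\rho_1(\beta)$, then $e_p(\alpha)\to1/2$.*
2. *If $\rho_1(\beta)<r<\beta$, then $0<\liminf e_p(\alpha)\le\limsup e_p(\alpha)<1/2$. The upper limit tends to 0 as $\alpha\to\infty$.*
3. *If $r>\beta$, then $e_p(\alpha)\to0$.*

**Replication Needs a Gap in the Effect Sizes.** Since $R\le4L^2F\bar F$, we have
$$\mathrm{Sep}(K)\le(4L^2K/n)\sup_t F(t)\bar F(t)/f(t).$$
A replicable report can therefore improve on $e_0$ only if the score density has a valley of relative depth about $1/n$, up to powers of $L$.

For example, take regime (R) with the useful strengths uniform on $[0,\tau]$. Mills' inequality gives $F\bar F=O(f)$ outside $[0,\tau]$. On $[0,\tau]$ we have $f\ge(1-\epsilon)\varphi+c\epsilon/\tau$, so $F\bar F=O(\tau f)$. Hence accurate reports differ in at least $n^{1-o(1)}$ bits, *however large $r$ is*. The region of replication disappears.

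**Numerical Examples.** Table 1 evaluates the boundaries in the regular-growth settings of ref. 1. With $\mu$ held fixed, $r$ is proportional to $n$. The last column is therefore the asymptotic factor by which a barely accurate study must grow to become replicable.

**Table 1. Boundaries for $\theta=0.4$**

| $\beta$ | $\rho_0$ | $\rho_1$ | $\rho_{\rm rep}$ | $\rho_{\rm rep}/\rho_0$ |
|---|---|---|---|---|
| 0.35 | 0.050 | 0.075 | 2.25 | 45 |
| 0.45 | 0.150 | 0.150 | 2.42 | 16 |
| 0.55 | 0.304 | 0.304 | 2.58 | 8.5 |

**Relation to Earlier Work.** The accuracy boundary has been extended to correlated features (8) and to several classes (9). The ratio $R$ is a centered form of the separation functional of Donoho and Jin (3). At $\theta=0$, the curve $\rho_1$ is their boundary for one method, false discovery rate thresholding. In Theorem 4 it binds all private methods.

Replicability and privacy are known to be related up to polynomial losses in sample size (10). Sample-size bounds are known for replicable mean estimation (11) and PAC learning (12). Such comparisons do not locate our boundaries, which differ by constant factors in $n$. Limits on stable selection (13) and private selection (14, 15) concern recovery of features, which a classifier need not attempt.

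The closest lower bounds are those of Feldman, Kornowski and Lyu (16), building on ref. 17. They bound the quantity in (b) by strong data processing inequalities, and match the bounds up to logarithms in three cluster models. Theorem 2 treats every weak-effect prior. It also accounts for the limited supply of informative scores, which is what pushes $\kappa$ above $\theta$.

Several tools are borrowed: conditioning on success to obtain a strong converse (18), the passage from privacy to stability (19), propose-test-release (20), and the exponential mechanism (21). The main new step is Lemma 3 below. Our constructions use $G$, as ideal thresholding does, and we do not address adaptation to unknown $G$.

## Proofs

The central estimate concerns one coordinate. In Lemma 3 and its proof, $(u,Z)$ stands for $(u_1,Z_1)$ and $P$ for its law. KL denotes Kullback–Leibler divergence.

**Lemma 3.** *Let $\tilde P$ be a law of $(V,u,Z)$ whose $(u,Z)$-marginal is at most $P/\gamma$. Suppose that*
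$$D_1=\tilde E\,\mathrm{KL}(\tilde P_{Z|u,V}\|P_{Z|u}),\qquad D_2=\tilde E\,\mathrm{KL}(\tilde P_{u|Z,V}\|P_{u|Z})$$
*are both at most $D\in(0,\infty)$. Put $\Lambda=\sup_t\min\{1,D/f(t)\}R(t)$. Then every 1-Lipschitz $h$ on $[-\bar\tau,\bar\tau]$ satisfies*
$$\tilde E\big(\tilde E[h(u)\mid V]-Eh(u)\big)^2\lesssim(\Lambda+p^{-2})/\gamma+D_2.$$

**Proof of Lemma 3:**

*Step 1: the score density.* Let $m(z)=E[u\mid Z=z]=z+f'(z)/f(z)$. Then $m'(z)=\mathrm{Var}(u\mid Z=z)\ge0$, so $(\log f)''\ge-1$. The inequality $\varphi(x)\le(1+|x|)\min\{\Phi(x),\bar\Phi(x)\}$ gives
$$f\lesssim F\bar F\quad\text{on }[-L,L].\tag{2}$$
Also $P(|Z|>L)\le p^{-2}$.

Let $z_0$ maximize $f$. Then $z_0=m(z_0)\in[-L,L]$ and $f(z_0)\ge1/(4L)$. By Eq. 2, $c_0=\min\{F(z_0),\bar F(z_0)\}\gtrsim1$.

Put $M(z)=E|m(z)-m(Z)|\le2L$. Because $m$ is monotone,
$$R(t)=F(t)\bar F(t)\big(E[m(Z)\mid Z>t]-E[m(Z)\mid Z\le t]\big)^2\ge (M^2F\bar F)(t).\tag{3}$$
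By the definition of $\Lambda$,
$$R(t)>\Lambda\quad\Longrightarrow\quad R(t)\le(\Lambda/D)f(t).\tag{4}$$

*Step 2: splitting the line.* Let $H=4L^2/c_0^3$ and
$$B=\{z\in[-L,L]:(M^2F\bar F)(z)>H\Lambda\}.$$
Eq. 2 gives
$$E[M(Z)^2;\,Z\notin B]\lesssim\Lambda+p^{-2}.\tag{5}$$
We claim that, for $z\in B$ and $s$ between $z_0$ and $z$,
$$M(z)^2f(z)\lesssim(\Lambda/D)f(s).\tag{6}$$
For $s=z$, this follows from Eqs. 2–4. In general, assume $z\ge z_0$ by symmetry, and let $s$ minimize $f$ on $[z_0,z]$. We are done unless $f(s)<f(z)/2$.

In that case $s$ is an interior point, so $m(s)=s$. Moreover
$$f(z_0)e^{-(s-z_0)^2/2}\le f(s)<f(z_0)/2,$$
so $s-z_0>1$. Hence $M(s)\ge F(z_0)(m(s)-m(z_0))\ge c_0$. By Eq. 3,
$$R(s)\ge c_0^3\bar F(z)\ge(M^2F\bar F)(z)/H>\Lambda.$$
Eq. 4 at $s$ and Eq. 2 at $z$ now give Eq. 6.

*Step 3: square roots of densities.* Fix $V=v$, and write $\tilde P_v$ for the conditional law. Let $d_1,d_2$ be the conditional divergences whose averages are $D_1,D_2$. They are almost surely finite, so $\tilde P_v\ll P$.

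Let $\psi(u,Z)$, $a(u)$ and $b(Z)$ be the square roots of the densities, relative to $P$, of $\tilde P_v$ and of its two marginals. Norms are in $L^2(P)$. Since KL dominates squared Hellinger distance, $\|\psi-a\|^2\le d_1$ and $\|\psi-b\|^2\le d_2$. With $g(z)=E[a(u)\mid Z=z]$, orthogonality gives
$$\|a-g\|^2+\|g-b\|^2=\|a-b\|^2\le d:=2(d_1+d_2).\tag{7}$$
Since $g'(z)=\mathrm{Cov}(a(u),u\mid Z=z)$, we get $\int g'^2f\le L^2d$. The constant $c=g(z_0)$ satisfies $c^2\le\varphi(0)/f(z_0)\lesssim1$.

Next comes a weighted Hardy inequality. For $z\in B$, Cauchy–Schwarz and Eq. 6 give
$$M(z)^2f(z)(g(z)-c)^2\le2L\,M(z)^2f(z)\Big|\int_{z_0}^zg'^2\Big|\lesssim\frac\Lambda D\int g'^2f.$$
Integrate over $z\in B$. Then use $M^2\lesssim\Lambda/D$ on $B$, together with Eq. 7, to replace $g$ by $b$. This yields
$$E[M^2(b-c)^2;\,Z\in B]\lesssim(\Lambda/D)\,d.\tag{8}$$

*Step 4: the test function.* Assume $Eh(u)=0$, so that $|h|\le2L$. Put $\bar h(z)=E[h(u)\mid Z=z]$. Writing the covariance with two independent copies of $u$ shows that
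$$|\bar h'(z)|=|\mathrm{Cov}(h(u),u\mid Z=z)|\le m'(z).$$
Since $E\bar h(Z)=0$, it follows that $|\bar h|\le M$.

By Pinsker's inequality, $(\tilde E_vh(u)-\tilde E_v\bar h(Z))^2\lesssim d_2$. Also
$$(\tilde E_v\bar h(Z))^2=\big(E[\bar h\,(b^2-c^2)]\big)^2\le E[M^2(b-c)^2]\;E(b+c)^2\lesssim E[M^2(b-c)^2].$$
Now average over $v$. On $B$, use Eq. 8 and $\tilde Ed\le4D$. Off $B$, use Eq. 5, the bound $c^2\lesssim1$, and the fact that the average of $b^2$ over $v$ is at most $1/\gamma$. ∎

**Proof of Lemma 1:** Let $\tilde P=P(\cdot\mid\mathcal E)$ and $\lambda=\log(1/\gamma)$. The $\tilde P$-law of $(u,Z,W)$ is at most $(e^K/\gamma)P_{u,Z}\otimes Q$. It is also at most $P_{u,Z,W}/\gamma$, and $u\to Z\to W$ is a Markov chain under $P$. These two bounds give
$$\tilde E\,\mathrm{KL}(\tilde P_{Z|u,W}\|P_{Z|u})\le K+\lambda,\qquad\tilde E\,\mathrm{KL}(\tilde P_{u|Z,W}\|P_{u|Z})\le\lambda.$$

Let $J$ be independent and uniform on $\{1,\dots,p\}$, and set $V=(J,W,u_{<J},Z_{<J})$. Both reference kernels are products. By the chain rule and convexity of KL, the triple $(V,u_J,Z_J)$ satisfies the hypotheses of Lemma 3 with
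$$D=(K+\lambda)/p,\qquad D_2\le\lambda/p.$$
For this $D$, we have $p\Lambda/n=\mathrm{Sep}(K+\lambda)\le(1+\lambda)\mathrm{Sep}(K)$.

Fix the test label $y$. Put $h_x(s)=\varphi(x-ys/\sqrt n)$ and $\pi_y(x)=Eh_x(u_1)$. The earlier test coordinates are functions of the earlier strengths and independent noise. So the chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$\tilde E\,\mathrm{KL}(\tilde P_{X|W,Y=y}\|\pi_y^{\otimes p})\le p\int\frac{\tilde E\big(\tilde E[h_x(u_J)\mid V]-\pi_y(x)\big)^2}{\pi_y(x)}\,dx.\tag{9}$$
On $[-\bar\tau,\bar\tau]$, the Lipschitz constant of $h_x$ is at most $n^{-1/2}(1+|x|)e^{|x|}\varphi(x)$. Also $\pi_y(x)\ge e^{-|x|-1/2}\varphi(x)$. By Lemma 3, the right side of Eq. 9 is $\lesssim C_\gamma(\mathrm{Sep}(K)+1/n)$.

If $X$ were drawn from $\pi_Y^{\otimes p}$ independently of $W$, the error would be at least $e_0$. Pinsker's inequality completes the proof. ∎

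**Proof of Lemma 2:**

*Case (a).* Condition on $\mu$ and $U$. Let $q(w)$ be the probability that $W'$ differs from $w$ in fewer than $K$ bits, and let $\mathcal E=\{q(W)\ge\gamma\}$. By conditional independence, the probability that (a) holds and $\mathcal E$ fails is at most $\gamma$.

The corresponding Hamming balls have a common size $v\le p^{3K}$, so $Q=q/v$ is a probability distribution. On $\mathcal E$, the probability of any report $w$ given the data is at most $1\le(v/\gamma)Q(w)$. For $K=1$ and a general report space, take $v=1$ and let $Q$ be the conditional law of $W'$.

*Case (b).* Let $Q$ be the law of $W$ given $\mu$. The variable $\log(dP_{W|\mathcal D}/dQ)$ has mean at most $K$, and its negative part has mean at most 1. Apply Markov's inequality to its positive part.

*Case (c).* We follow ref. 19. Condition on $\mu$. Let $P_i$ be the law of $W$ given $X_1,\dots,X_i$. Take $Q=P_0$ and put
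$$\ell_i=\log(dP_i/dP_{i-1})(W)\in[-\infty,\infty].$$
It suffices to show that, with probability at least $1-\gamma$, all $\ell_i$ are finite and $\sum_i\ell_i\le C_\gamma K$.

By independence of the subjects, $P_i$ and $P_{i-1}$ obey the privacy inequality in both directions. Apply it to $\{\ell_i>2\alpha\}$ and $\{\ell_i<-2\alpha\}$. It follows that $A_i=\{|\ell_i|>2\alpha\}$ has mass at most $\delta'=2\delta/(1-e^{-\alpha})$ under both laws. Since $K\ge1$ forces $\alpha\ge n^{-1/2}$, we have $n\delta'\to0$. So no $A_i$ occurs, with probability tending to 1. This settles the case $\alpha\ge1$.

For $\alpha<1$, let $\mathcal F_i=\sigma(W,X_1,\dots,X_i)$. Off $A_i$, the law of $X_i$ given $\mathcal F_{i-1}$ has density $e^{\ell_i}$ relative to its law given $\mu$ alone. As $\ell\le1-e^{-\ell}+2\ell^2$ for $|\ell|\le2$,
$$E[\ell_i1_{A_i^c}\mid\mathcal F_{i-1}]\le8\alpha^2+q_i.$$
Here $q_i$ is the conditional probability of $A_i$ when $X_i$ is replaced by an independent copy, so $Eq_i\le\delta'$. The centered sum is a martingale with variance at most $4n\alpha^2=4K$. The inequalities of Markov and Chebyshev finish the proof. ∎

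**Proof of Theorem 2(II):** Choose $t$ at which the expression in Eq. 1 is at least $L^C/2$. Put
$$N=\lfloor L^{-C/2}\min\{p,K/f(t)\}\rfloor,\qquad K_1=KL^{-C/2}.$$
Since $R\le L^2$, rounding loses at most a factor 2. Thus
$$NR(t)/n\ge L^{C/2}/4,\qquad Nf(t)\le K_1.$$
Also $|t|\le L$, because otherwise $R(t)\le4L^2p^{-2}$.

*Accuracy.* Report the bits $1\{Z_j>t\}$ for $j\le N$. Classify by the sign of $\sum_{j\le N}w_jX(j)$, where $w_j=1\{Z_j>t\}-\bar F(t)$. Then
$$\mathrm{Err}=\bar\Phi\big(\langle w,u\rangle/(\sqrt n\|w\|)\big).$$
Write $\nu=F(t)\bar F(t)$. The variable $\langle w,u\rangle$ has mean $N\sqrt{\nu R(t)}$ and variance at most $NL^2\nu$, while $E\|w\|^2=N\nu$. With probability tending to 1, the argument of $\bar\Phi$ is therefore at least $(NR(t)/(4nL))^{1/2}$, which tends to infinity.

*Agreement and memorization.* Given $u$, the reported bits are independent, with means $\Phi(u_j-t)$. A bit with mean $\Phi(x)$ has variance $O(\varphi(x))$ and entropy $O((1+|x|)\varphi(x))$. So the expected disagreement and the entropy of $W$ given $\mu$ are both $O(LNf(t))=o(K)$.

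*The private version.* Clip all training entries to $[-L,L]$. With probability tending to 1, this changes nothing. Replacing one subject now moves each score by at most $s=2L/\sqrt n$, and moves
$$\Psi=\log\Big(1+\sum_{j\le N}e^{-3L|Z_j-t|}\Big)$$
by at most $3Ls$. Add independent $N(0,\sigma^2)$ noise, with $\sigma=L^{-3}$, to $\Psi$ and to each score. If the noisy $\Psi$ exceeds $\log K_1+1$, abstain by issuing a fixed rule. Otherwise report which noisy scores exceed $t$, and center these bits at their mean to form the weights.

Since $f(z)\le f(t)e^{2L|z-t|}$, the sum in $\Psi$ has mean at most $2K_1/L$ for unclipped data. As $K_1\to\infty$, the probability of abstaining tends to 0.

The noise reduces $R(t)$ by at most a constant factor. Indeed, for an independent copy $u_1'$,
$$\mathrm{Cov}(u_1,1\{Z_1>t\})=\tfrac12E\Big[(u_1-u_1')\int_{u_1'}^{u_1}\varphi(x-t)\,dx\Big],$$
and the $N(0,1+\sigma^2)$ density is at least $\varphi/\sqrt2$. Both tails at $t$ grow by at most a constant factor, because $|t-u_1|\le2L$. The accuracy argument therefore still applies.

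*Privacy.* Fix neighboring data sets $\mathcal D$ and $\mathcal D'$. If $\Psi(\mathcal D)>\log K_1+3$, each run abstains with probability at least $1-\delta/2$, which suffices.

Otherwise the set $I=\{j\le N:|Z_j(\mathcal D)-t|\le1/L\}$ has at most $e^6K_1$ elements. Outside $I$, both data sets give scores on the same side of $t$, at distance at least $1/(2L)$. The noise variables of these scores are all smaller than $1/(2L)$ in absolute value, except with probability $2pe^{-L^4/8}\le\delta/2$.

On that event, the two reports are the same function of the noisy vector $(\Psi,Z_I)$. Its two Gaussian laws are at standardized distance $\omega$, where
$$\omega^2\lesssim K_1/n=L^{-C/2}\min\{\alpha,\alpha^2\}.$$
Their log-likelihood ratio is $N(\omega^2/2,\omega^2)$. For large $C$, it exceeds $\alpha$ with probability at most $\delta/2$. This proves (c). ∎

**Proof of Theorem 3:** In (S) and (R), $p\epsilon^2(e^{\tau^2/n}-1)\to0$. So both class-conditional laws of $X$ approach $N(0,I_p)$ in $\chi^2$ distance, and $e_0\to1/2$.

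In the ARW, the covariance in Eq. 1 equals $\tau\epsilon(1-\epsilon)(\bar\Phi(t-\tau)-\bar\Phi(t))$. For $t\le0$ this gives $R(t)\le\tau^2\epsilon^2$. Such $t$, and also $t>L$, contribute at most a negative power of $p$ to Eq. 1.

For $t=x\sqrt{2\log p}\in[0,L]$, put
$$A(x)=\beta+(x-\sqrt r)_+^2,\qquad e(x)=\max\{A(x),\,2A(x)-x^2\},$$
$$k(x)=\theta+e(x)-\min\{x^2,\ \beta+(x-\sqrt r)^2\}.$$
Gaussian tail estimates give $R(t)=p^{-e(x)+o(1)}$ and $R(t)/(nf(t))=p^{-k(x)+o(1)}$, uniformly in $x$. So the expression in Eq. 1 has exponent
$$\min\{1-\theta-e(x),\ \kappa'-k(x)\}.\tag{10}$$
By continuity, it suffices to show that $\kappa=\min\{k(x):e(x)\le1-\theta\}$, and that a minimizer is a limit of points where $e<1-\theta$.

Let $x_0=(\beta+r)/(2\sqrt r)$, so that
$$x_0^2=\beta+(x_0-\sqrt r)^2=\beta+(r-\beta)^2/(4r).$$

*The case $r>\beta$.* Here $\sqrt\beta<x_0<\sqrt r$. For $x\ge\sqrt r$ we have $k\ge\theta$. For $x\le\sqrt r$ we have $k\ge\theta+\beta-x_0^2$, with equality at $x_0$. Also $e(x_0)=\beta<1-\theta$.

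*The case $r\le\beta$.* Here $x_0\ge\sqrt r$. On $[0,x_0]$, the function $k=\theta+2(A-x^2)$ decreases strictly to $\theta$. Beyond $x_0$, $k=\theta$ and $e=A$ increases from $x_0^2$. Now $x_0^2<1-\theta$ exactly when $r>\rho_1$, and then the minimum is $\theta$.

If $\rho_0<r\le\rho_1$, then $\beta<3(1-\theta)/4$ and $2\sqrt r<\sqrt{1-\theta}\le x_0$. On $[\sqrt r,x_0]$,
$$e(x)=(x-2\sqrt r)^2+2\beta-2r,$$
and $2\beta-2r<1-\theta$. The largest admissible point is thus $x_*=2\sqrt r+\sqrt{1-\theta+2r-2\beta}$. There $k(x_*)=1-x_*^2$, and $e<1-\theta$ just to its left. ∎

**Proof of Theorem 1:**

*Possibility.* Suppose $r>(\sqrt\theta+\sqrt{\beta+\theta})^2$, in any regime. Among the first $\lceil np^\beta\log p\rceil$ features, report those with $Z_j>x_0\sqrt{2\log p}$. Each feature is wrongly included or omitted with probability at most $2p^{-x_0^2}$. The expected number of mistakes is at most
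$$p^{\theta-(r-\beta)^2/(4r)+o(1)}\to0.$$
So, with probability tending to 1, both studies report exactly the useful features in the panel. There are about $n\log p$ of them, and the sign of their sum has vanishing error.

In (N) we also use the detection boundary (22, 23). Consider $p$ iid draws from $(1-\epsilon)N(0,1)+\epsilon N(\sqrt{2r'\log p},1)$, with $0<r'<1$. The total variation distance of their law from $N(0,I_p)$ tends to 0 if $r'<\rho(\beta)$, and to 1 if $r'>\rho(\beta)$.

A fresh case with $Y=1$ has $r'=r/n$. If $n\rho(\beta)<r\le\beta$, declare $Y=1$ when the likelihood ratio test rejects $N(0,I_p)$. This test is increasing in each coordinate, so it also has vanishing error when $Y=-1$. It uses no training data and so replicates. If instead $r<n\rho(\beta)$, then $e_0\to1/2$.

*Impossibility in (R).* If $r<\rho_{\rm rep}$, the preceding proof shows that $k(x)>0$ everywhere. By Eq. 10, Theorem 2(I) applies with $K=1$.

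*Impossibility in (N) and (S).* Here $r<\beta$ and $e_0\to1/2$. Take $t=x\sqrt{2\log p}$ with $\sqrt r<x<x_0$. For some $c>0$,
$$P(Z_1>t\mid u_1)\le p^{-2c},\qquad\eta(z):=P(u_1=\tau\mid Z_1=z)\le p^{-2c}\quad(z\le t).\tag{11}$$
So the maximal correlation $\varrho$ of $u_1$ and $Z_1$ satisfies
$$\varrho^2\le E[\eta(Z_1)\mid u_1=\tau]/(1-\epsilon)\to0.$$
Maximal correlation is unchanged by taking iid products (24). Thus $\mathrm{Var}\,E[s(Z)\mid u]\le\varrho^2\,\mathrm{Var}\,s(Z)$ for every bounded $s$.

Fix the seed, and let $B_w$ be the set of $u$ at which report $w$ has error at most $1/2-\gamma$. A vector with the conditional law of $X$ given $(u,Y)$ can be generated from $YZ/\sqrt n$ by adding noise. So the error of $w$, as a function of $u$, has variance at most $\varrho^2$. Its mean is at least $e_0$. Hence $P(B_w)\le4\varrho^2/\gamma^2$ for large $p$.

Put $q_w(u)=P(W=w\mid u)$. Only countably many $q_w$ are nonzero, and $\mathrm{Var}\,q_w\le\varrho^2Eq_w$ by sufficiency of $Z$. Therefore
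$$\sum_wE[q_w^2;B_w]\le2\sum_w(Eq_w)^2P(B_w)+2\varrho^2\le(8/\gamma^2+2)\varrho^2.$$
The same holds for the second study's $q_w'$. The probability in the theorem is $\sum_wE[q_wq_w';B_w]$, which thus tends to 0 uniformly in the seed. ∎

**Proof of Theorem 4:** If $r<\rho_1$, every $x$ with $e(x)\le1-\theta$ lies below $x_0$, so $k(x)>\theta$. If $r>\beta$, then $\kappa<\theta$. Parts 1 and 3 follow from Eq. 10 and Theorem 2.

Now let $\rho_1<r<\beta$. Implied constants may depend on $\alpha,\beta,r,\theta$.

*The error stays away from 0.* Take $\mathcal E$ from Lemma 2 with $\gamma=1/2$. Form $\tilde P$ and $V$ as in the proof of Lemma 1, so that $D_1+D_2=O(n/p)$. Put $q=\tilde P(u_J=\tau\mid V)$, and keep the notation of Eqs. 7 and 11. Eq. 11 and the limit $\varrho\to0$ use only $r<\beta$.

If $q\ge p^{-c}$, one of the events $\{Z_J>t\}$ and $\{u_J=\tau,Z_J\le t\}$ has conditional probability at least $q/2$. Under the reference law defining $d_1$ or $d_2$, respectively, it has probability at most $p^{-2c}$. Data processing gives
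$$d_1+d_2\ge(q/2)(c\log p-2).$$
If $q<p^{-c}$, Eq. 7 gives
$$\big(\sqrt{q(1-\epsilon)}-\sqrt{\epsilon(1-q)}\big)^2=\mathrm{Var}\,a\le d/(1-\varrho^2).$$
So $q=O(\epsilon+d)$, and hence $q^2=O(\epsilon^2+p^{-c}d)$. Together, the two cases yield
$$\tilde Eq^2=O\big(n/(p\log p)\big).$$

Let $\xi\sim N(0,I_p)$ be independent, and consider the doubled signal $X^{(2)}=2y\mu+\xi$. The chain rule used for Eq. 9 gives
$$\tilde E\,\mathrm{KL}\big(\tilde P_{X^{(2)}|W}\|N(0,I_p)\big)\le p\,(e^{4\tau^2/n}-1)\,\tilde Eq^2=O(1).$$
Talagrand's inequality (25) bounds the squared 2-Wasserstein distance to $N(0,I_p)$ by twice the KL divergence. The random map $x\mapsto x/2+(\sqrt3/2)\xi'$, with $\xi'$ a fresh standard normal vector, preserves $N(0,I_p)$. It sends $X^{(2)}$ to a test vector with label $y$. Applying it to an optimal coupling and using convexity of KL, we obtain
$$\tilde E\,\mathrm{KL}\big(N(0,I_p)\|\tilde P_{X|W,Y=y}\big)\le\tfrac13\tilde E\,\mathrm{KL}\big(\tilde P_{X^{(2)}|W}\|N(0,I_p)\big)\le C'$$
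for both labels and some constant $C'$.

Under $\tilde P_W\otimes N(0,I_p)$, the classifier outputs some label with probability at least $1/2$. By data processing, it outputs that label with $\tilde P$-probability at least $e^{-2C'}/4$ when the truth is the other label. Since $P(\mathcal E)\ge1/2$, we get $E[\mathrm{Err}]\ge e^{-2C'}/16$.

*The error stays away from 1/2.* Fix constants $\Delta>0$ and $B\ge2\Delta$. Put $\ell=\sqrt{2\log p}$ and $k=\lfloor\Delta^2n/\ell^2\rfloor$. For a set $S$ of $k$ features, let
$$g_i(S)=k^{-1/2}\sum_{j\in S}Y_iX_i(j),\qquad\bar z(S)=\frac1{k\ell}\sum_{j\in S}Z_j.$$
The average of the $g_i(S)$ equals $\ell\sqrt{k/n}\,\bar z(S)$, and $\ell\sqrt{k/n}\to\Delta$. Let $\Gamma(S)$ be their average after clipping each to $[-B,B]$.

Draw $\hat S$ with probability proportional to $\exp(\alpha n\Gamma(S)/(4B))$. One subject moves $\Gamma$ by at most $2B/n$, so this is $(\alpha,0)$-private. There are at most $p^k$ sets. Hence, with probability at least $1-p^{-k}$,
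$$\Gamma(\hat S)\ge\max_S\Gamma(S)-4B\Delta^2/\alpha.$$

Given $\mu$, the $g_i(S)$ are iid normal with variance 1 and mean in $[0,\Delta]$. Therefore
$$E\exp\{(B/2)(|g_i(S)|-B)_+\}\le1+e^{-B^2/8}.$$
By Chernoff's bound and a union bound, with probability at least $1-p^{-k}$, clipping changes every average by at most $(2/B)(e^{-B^2/8}+\Delta^2)$. Consequently
$$\bar z(\hat S)\ge\max_S\bar z(S)-\zeta-o_P(1),\qquad\zeta=\frac{4B\Delta}\alpha+\frac{4e^{-B^2/8}}{B\Delta}+\frac{4\Delta}B.$$

Put $x_1=\sqrt r+\sqrt{1-\theta-\beta}$ and $x_2=\sqrt{1-\theta}$. The condition $r>\rho_1$ says that $x_1>x_2$. For each small $\iota>0$, binomial counting shows that, with probability tending to 1:

- at least $k$ useful features have $Z_j/\ell>x_1-\iota$;
- only $o(k)$ useful features have $Z_j/\ell>x_1+\iota$;
- only $o(k)$ useless features have $Z_j/\ell>x_2+\iota$;
- all features have $Z_j/\ell\le3$.

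So $\max_S\bar z(S)\ge x_1-o_P(1)$. Also, uniformly over sets whose fraction of useless features is $\phi$,
$$\bar z(S)\le x_1-\phi(x_1-x_2)+o_P(1).$$
If $\zeta\le(x_1-x_2)/3$, at least half of $\hat S$ is therefore useful, with probability tending to 1. The sign of $\sum_{j\in\hat S}X(j)$ then has error at most $\bar\Phi(\Delta\sqrt r/2)+o(1)$.

For any given $\alpha$, the condition on $\zeta$ holds with $\Delta$ small and $B=\Delta^{-1/2}$. For any given $\Delta$, it holds with $B$ large and then $\alpha$ large. These two choices give the two upper bounds in part 2. ∎
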